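\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\law}{law}

\begin{document}

\title{A fourth root law for the first order price of robustness}
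\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a convex program with a unique solution and a Slater point, whose constraint data are measured with small Gaussian errors of known covariance. We show that a method that is feasible with probability $1-\alpha\geq0.95$ cannot improve, locally uniformly in the data, on the first order price of the best uncertainty set by more than a factor
\[
C\Big(1+\frac{d+\log m}{\log(1/\alpha)}\Big)^{1/4}.
\]
Here $C$ is absolute, $m$ is the number of constraints, and $d$ bounds the dimensions of their normal cones, or the coranks in the case of matrix inequalities. The term $\log m$ is not needed if different constraints have independent errors. The factor is sharp up to a constant for one second order cone or semidefinite constraint. For linear programs and fixed $\alpha$, it is sharp up to a factor of order $(\log\log m)^{1/4}$.
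\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A robust solution stays feasible for all data in an uncertainty set, and pays for this in objective value. The payment is called the price of robustness \cite{BS04}, and a standing objection to the method is that it may be far larger than necessary. See \cite{BGN09} for background.

Take the linear program
\[
\min_{x}\ c^{T}x\quad\mbox{s.t. }Ax\geq b,
\]
and suppose that $(A,b)$ is measured with a Gaussian error of size $\epsilon$. To be feasible for the true data with probability $1-\alpha$, we can guard against a set that contains the error with this probability. Pang \cite{Pang10} showed that the price of a set scaled by $\epsilon$ is, to first order, $\epsilon$ times the value of a \emph{tangential problem}. Let $p$ be the least such value over all sets of probability at least $1-\alpha$. We ask how much of the price $\epsilon p$ must be paid by \emph{every} method with the same guarantee, whether or not it uses an uncertainty set.

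Theorem \ref{thm:main} answers this for convex programs with a unique solution and a Slater point, when the covariance is known and $\alpha\leq1/20$. We judge a method by its median loss in objective value, to first order and in the worst case over data within $O(\epsilon)$ of the given instance. One robust method, which learns its uncertainty set from the measurement, loses at most $5\epsilon p$ at all such instances. For fixed $\alpha$, the largest factor by which any method can improve on $\epsilon p$ has the following order.

\begin{center}
\begin{tabular}{ll}
\hline
Constraints and errors & Largest factor\\
\hline
$m$ inequalities, independent errors & $1$\\
$m$ inequalities, any covariance & $(\log m)^{1/4-o(1)}$\\
second order cone in $\R^{d}$, any covariance & $d^{1/4}$\\
$d\times d$ matrix inequality, any covariance & $d^{1/4}$\\
\hline
\end{tabular}
\end{center}

\noindent None of these depends on the number of variables or of uncertain entries.

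Earlier optimality results for robust methods address other questions. Van Parys, Mohajerin Esfahani and Kuhn \cite{VEK21} treat an uncertain objective in the large deviations regime. Gupta \cite{Gup19} compares ambiguity sets with each other under a Bayesian guarantee. Lam and Qian \cite{LQ19} use the same kind of guarantee as we do, and prove optimality along the solution path of a given reformulation. Xue, Sun and Yurochkin \cite{XSY23} calibrate robust constraints when the Lagrange multiplier is unique. These papers allow non-Gaussian data. We know of no earlier comparison with all methods that covers degenerate linear or conic programs. Degeneracy is the main difficulty, since we shall see that the factor is bounded when the multiplier is unique.

Section \ref{sec:lp} states the result for linear programs. Section \ref{sec:prelim} contains the facts on Gaussian measures that we need, including our main tool, Lemma \ref{lem:hide}. Section \ref{sec:nlp} sets up convex programs and their tangential problems, and Section \ref{sec:main} proves the main result. Independent errors are treated in Section \ref{sec:indep}, and sharpness in Section \ref{sec:sharp}.

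\section{\label{sec:lp}Linear programming with measured data}

Throughout, $0<\alpha\leq1/20$, and
\[
\ell:=\log(1/\alpha),\qquad\kappa(H):=(1+H/\ell)^{1/4}.
\]
Let $f(x)=c^{T}x$, and let the polytope $X\subset\R^{n}$ collect the constraints that are known exactly. For data $\theta=(A,b)\in\R^{m\times n}\times\R^{m}$, put
\begin{equation}
v(\theta):=\min\{f(x)\mid x\in X,\ Ax\geq b\}.\label{eq:lp}
\end{equation}
We observe
\begin{equation}
\hat{\theta}=\theta+\epsilon Bg,\label{eq:obs}
\end{equation}
where $g$ is standard Gaussian in $\R^{N}$. The number $\epsilon>0$ and the injective linear map $B$ from $\R^{N}$ to the data space are known. This allows any covariance, and some entries may be free of error.

\begin{defn}
\label{def:safe}(Safe rules) A \emph{rule} gives, for each $\epsilon>0$, a Borel function $\hat{x}_{\epsilon}$ of $\hat{\theta}$ and of an independent random seed. It either returns a point of $X$ or abstains, in which case we set $f(\hat{x}_{\epsilon})=+\infty$. The rule is \emph{safe} if, for all $\theta$ and $\epsilon$, it returns a point infeasible for $\theta$ with probability at most $\alpha$.
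\end{defn}

\begin{defn}
\label{def:cost}(First order cost) The \emph{cost} of a rule at $\theta$ is
\[
\cost(\theta):=\sup_{h\in\R^{N}}\ \limsup_{\epsilon\searrow0}\ \med\frac{f(\hat{x}_{\epsilon})-v(\theta+\epsilon Bh)}{\epsilon},
\]
where the true data are $\theta+\epsilon Bh$, and $\med W:=\inf\{t\mid P(W\leq t)\geq1/2\}$.
\end{defn}

The supremum over $h$ is the usual local minimax convention. It gives no credit to a rule tailored to the single point $\theta$.

Suppose that \eqref{eq:lp} has a unique solution $\bar{x}$, and that $Ax>b$ for some $x\in X$. Let $\Lambda$ be the set of Lagrange multipliers. Write $Bg=(\Delta A,\Delta b)$ and $\zeta=\Delta b-(\Delta A)\bar{x}$. To first order, an uncertainty set tightens the $i$th active constraint by an amount $\epsilon y_{i}$, so the best price is
\[
p=\inf\Big\{\max_{\lambda\in\Lambda}\lambda^{T}y\ \Big|\ P(\zeta_{i}\leq y_{i}\mbox{ for all active }i)\geq1-\alpha\Big\}.
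\]

\begin{example}
(A degenerate vertex) Minimize $x\in[-1,1]$ subject to $x\geq b_{i}$ for all $i$, with errors in $b$ only. At $b=0$, the set $\Lambda$ is the unit simplex, and $p$ is the $1-\alpha$ quantile of $\max_{i}\Delta b_{i}$. A safe rule is an upper confidence bound for $\max_{i}b_{i}$.
\end{example}

\begin{cor}
(to Theorem \ref{thm:main}) (The unavoidable price in linear programming) There is an absolute constant $c_{0}>0$ such that the following hold at every $\theta$ for which \eqref{eq:lp} has a unique solution and a strictly feasible point.
\begin{enumerate}
\item[(a)] Every safe rule has $\cost(\theta)\geq c_{0}\,p/\kappa(1+\log m)$.
\item[(b)] If different rows have independent errors, then every safe rule has $\cost(\theta)\geq c_{0}\,p/2$.
\item[(c)] One safe rule, which does not depend on $\theta$, has $\cost(\theta)\leq5p$.
\end{enumerate}
\end{cor}

\begin{proof}
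Apply Theorem \ref{thm:main} with $Q_{i}=\R_{+}$. Then $d=1$, and $\kappa(1)\leq2$.
\end{proof}

\section{\label{sec:prelim}Preliminaries on Gaussian measures}

Let $\mu$ be the standard Gaussian measure on $\R^{N}$, $\ball$ the closed Euclidean unit ball, $\Phi$ the standard normal distribution function, and $z_{\alpha}=\Phi^{-1}(1-\alpha)$. We write $\KL$ for relative entropy.

We use two classical inequalities, both in \cite{Led01}. The isoperimetric inequality of Borell and Sudakov--Tsirelson says that $\mu(W)\geq\Phi(z)$ implies $\mu(W+r\ball)\geq\Phi(z+r)$ for closed $W$ and $r\geq0$. The logarithmic Sobolev inequality of Gross says that
\begin{equation}
\KL(q\mu\,\|\,\mu)\leq\frac{1}{2}\int|\nabla\log q|^{2}q\,d\mu\label{eq:lsi}
\end{equation}
for smooth positive probability densities $q$. We also use the following consequence of the data processing inequality: for any event $F$,
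\begin{equation}
P(F)\log(1/P'(F))\leq\KL(P\,\|\,P')+\log2.\label{eq:kl}
\end{equation}
The first lemma is due to Landau and Shepp \cite{LS70}.

\begin{lem}
\label{lem:dilate}(Dilations) If $W$ is closed and convex and $\mu(W)\geq\Phi(z)$ with $z>0$, then $z\ball\subset W$, and $\mu(sW)\geq\Phi(sz)$ for all $s\geq1$.
\end{lem}

\begin{proof}
Every closed halfspace containing $W$ has measure at least $\Phi(z)$, and so contains $z\ball$. Hence $z\ball\subset W$ and $sW\supset W+(s-1)z\ball$. Now use isoperimetry.
\end{proof}

The next lemma shows that pure noise can be made to look like a signal plus independent noise, with the signal aligned to a given function of $g$. Choosing by pigeonhole how many observations to condition on is the idea behind correlation rounding \cite{RT12} and the measure decompositions of \cite{Eld20,EM22}. The link between \eqref{eq:lsi} and Gaussian mixtures appears in \cite{ELS20}. What matters for us is that the error in (a) is of order $s^{-2}$, whereas the chain rule alone gives $s^{-1}$. This is the source of the fourth root.

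\begin{lem}
\label{lem:hide}(Hiding a signal) Let $Z_{1},\dots,Z_{2s}$ be independent with law $\mu$, and let $g=(2s)^{-1/2}\sum_{j}Z_{j}$. Let $J$ take at most $e^{H}$ values and be conditionally independent of $(Z_{1},\dots,Z_{2s})$ given $g$. Then there are an index $j$ and a random vector $h$ such that
\begin{enumerate}
\item[(a)] $\KL\big(\law(h,Z_{j})\,\|\,\law(h,h+g')\big)\leq H/s^{2}$, where $g'\sim\mu$ is independent of $h$;
\item[(b)] $\E[h\mid J]=(2s)^{-1/2}\,\E[g\mid J]$;
\item[(c)] $\E\|h\|^{2}\leq s^{-1}\E\|g\|^{2}$ for every seminorm $\|\cdot\|$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mu_{j}$ be the conditional law of $Z_{j}$ given $(J,Z_{1},\dots,Z_{j-1})$, and let $h_{j}$ be its mean. Put $I_{0}=0$ and $I_{j}=\E\KL(\mu_{j}\|\mu)$. By the chain rule, $\sum_{j}I_{j}$ is the mutual information of $J$ and $(Z_{1},\dots,Z_{2s})$, which is at most $H$. Expanding the Gaussian density gives
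\[
\Delta_{j}:=\E\KL\big(\mu_{j}\,\|\,N(h_{j},I)\big)=I_{j}-\tfrac{1}{2}\E|h_{j}|^{2}.
\]

Write $S_{j}=Z_{1}+\dots+Z_{j}$ and $P(J=i\mid Z_{1},\dots,Z_{2s})=q_{i}(S_{2s})$, ignoring values $i$ of probability zero. For $j<2s$, the function
\[
q_{i,j}(x):=\E\,q_{i}(x+Z_{j+1}+\dots+Z_{2s})
\]
is smooth and positive, with gradient $\E[Z_{j+1}\,q_{i}(x+Z_{j+1}+\dots+Z_{2s})]$. Bayes' formula therefore gives $\nabla\log q_{J,j}(S_{j})=h_{j+1}$. It also shows that the density of $\mu_{j}$ with respect to $\mu$ is proportional to $q_{J,j}(S_{j-1}+\cdot)$. By \eqref{eq:lsi},
\[
I_{j}\leq\tfrac{1}{2}\E|h_{j+1}|^{2}\qquad(j<2s).
\]
Hence $0\leq\Delta_{j}\leq I_{j}-I_{j-1}$ for $1\leq j\leq2s$. In particular $I_{j}$ is nondecreasing, so $\sum_{j\leq s}\Delta_{j}\leq I_{s}\leq H/s$. Choose $j\leq s$ with $\Delta_{j}\leq H/s^{2}$, and let $h=h_{j}$. Data processing gives (a).

The $Z_{l}$ are exchangeable given $J$, which gives (b). Likewise $Z_{j},\dots,Z_{2s}$ are exchangeable given $(J,Z_{1},\dots,Z_{j-1})$. So $h$ is a conditional expectation of $s^{-1}(Z_{s+1}+\dots+Z_{2s})$, and Jensen's inequality gives (c).
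\end{proof}

\section{\label{sec:nlp}Convex programming with measured data}

Let $f:\R^{n}\to\R$ be convex and let $X\subset\R^{n}$ be compact and convex. Let $Q=Q_{1}\times\dots\times Q_{m}\subset\R^{k}$, where each $Q_{i}$ is closed and convex with nonempty interior. For $\theta=(A,b)\in\R^{k\times n}\times\R^{k}$, write $L_{x}\theta=Ax-b$ and
\begin{equation}
v(\theta):=\min\{f(x)\mid x\in X,\ L_{x}\theta\in Q\}.\label{eq:cp}
\end{equation}
The observation \eqref{eq:obs} and Definitions \ref{def:safe} and \ref{def:cost} are unchanged.

\begin{defn}
(Regular data) The data $\theta$ are \emph{regular} if \eqref{eq:cp} has a unique solution $\bar{x}$, and $L_{x^{\circ}}\theta\in\intr Q$ for some $x^{\circ}\in X$.
\end{defn}

Fix regular data $\theta$, and put
\[
\bar{v}=v(\theta),\qquad\bar{q}=L_{\bar{x}}\theta,\qquad M=L_{\bar{x}}B:\R^{N}\to\R^{k}.
\]
Let $K=K_{1}\times\dots\times K_{m}$ be the tangent cone of $Q$ at $\bar{q}$, and let $K^{*}$ be its dual cone, the negative of the normal cone. Fix $y^{\circ}$ with $y^{\circ}+\ball\subset K$. The convex function
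\[
\varphi(y):=\inf\{f(x)\mid x\in X,\ L_{x}\theta-y\in Q\}
\]
is finite near $0$. Its subdifferential $\Lambda=\partial\varphi(0)$ is the compact set of Lagrange multipliers, and its directional derivative at $0$ is
\[
\psi(y):=\max_{\lambda\in\Lambda}\ip{\lambda}{y}.
\]
For $q\in Q$ we have $\varphi(\bar{q}-q)\leq\varphi(0)$. Thus $\Lambda\subset K^{*}$, and $y-y'\in K$ implies $\psi(y)\geq\psi(y')$. For $x\in X$ we have $f(x)\geq\varphi(A(x-\bar{x}))$, so
\begin{equation}
f(x)-\bar{v}\geq\psi(A(x-\bar{x})).\label{eq:dual}
\end{equation}
We say that $x\in X$ is \emph{feasible for $h$} if $L_{x}(\theta+\epsilon Bh)\in Q$.

\begin{defn}
(Tangential problem) For a nonempty compact set $\U\subset\R^{N}$, let $v_{\epsilon}(\U)$ be the least value of $f$ over the points feasible for all $h\in\U$. The \emph{tangential problem} is
\[
\tilde{v}(\U):=\inf\{\psi(y)\mid y+M\U\subset K\}.
\]
\end{defn}

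This is the problem of \cite{Pang10}, written in the constraint space. Part (c) below is the convex form of the value expansion in \cite[Theorem 5.3]{Pang10}; see also \cite[Chapter 4]{BSh00}. We give a proof because we need (a) and (b), and because we do not assume that the tangential problem has a bounded solution set.

\begin{lem}
\label{lem:first}(First order approximation) Put
\[
\omega_{\epsilon}:=\epsilon+\max\{|x-\bar{x}|\mid x\in X,\ f(x)\leq\bar{v}+\sqrt{\epsilon},\ \dist(L_{x}\theta,Q)\leq\sqrt{\epsilon}\}.
\]
Then $\omega_{\epsilon}\to0$, and the following hold as $\epsilon\searrow0$.
\begin{enumerate}
\item[(a)] There are numbers $\delta_{\epsilon}\to0$ such that $y_{\epsilon}(x):=\epsilon^{-1}A(x-\bar{x})+\delta_{\epsilon}y^{\circ}$ has two properties. First, $\psi(y_{\epsilon}(x))\leq\epsilon^{-1}(f(x)-\bar{v})+o(1)$ uniformly in $x\in X$. Second, if $|x-\bar{x}|\leq\omega_{\epsilon}$, $|h|\leq\omega_{\epsilon}^{-1/2}$ and $x$ is feasible for $h$, then $y_{\epsilon}(x)+Mh\in K$.
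\item[(b)] Given $y\in\R^{k}$ and $R>0$, there are points $x_{\epsilon}$ with $f(x_{\epsilon})\leq\bar{v}+\epsilon\psi(y)+o(\epsilon)$ that are feasible for all $h\in R\ball$ with $y+Mh\in K$.
\item[(c)] $v_{\epsilon}(\U)=\bar{v}+\epsilon\tilde{v}(\U)+o(\epsilon)$. In particular, $v(\theta+\epsilon Bh)=\bar{v}+\epsilon\psi(-Mh)+o(\epsilon)$.
\end{enumerate}
\end{lem}

\begin{proof}
Compactness of $X$ and uniqueness of $\bar{x}$ give $\omega_{\epsilon}\to0$.

\textbf{Part (a):} For such $x$ and $h$, $|L_{x}Bh-Mh|$ is at most a fixed multiple of $\omega_{\epsilon}^{1/2}$, which we take as $\delta_{\epsilon}$. The second property follows from $Q\subset\bar{q}+K$, and the first from \eqref{eq:dual}.

\textbf{Part (b):} Fix $\delta>0$ and let $y'=y+\delta y^{\circ}$. Let $x'$ attain $\varphi(2\epsilon y')$, so that $q':=L_{x'}\theta-2\epsilon y'\in Q$. For small $\epsilon$ we have $|x'-\bar{x}|\leq\omega_{\epsilon}$. The point $x_{\epsilon}=(x'+\bar{x})/2$ has $f(x_{\epsilon})\leq\bar{v}+\epsilon\psi(y')+o(\epsilon)$, and
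\[
L_{x_{\epsilon}}(\theta+\epsilon Bh)=\tfrac{1}{2}q'+\tfrac{1}{2}\big[\bar{q}+2\epsilon(y'+L_{x_{\epsilon}}Bh)\big].
\]
For small $\epsilon$ and the stated $h$, the vectors $y'+L_{x_{\epsilon}}Bh$ lie in a fixed compact subset of $\intr K$. The open sets $(2\epsilon)^{-1}(\intr Q-\bar{q})$ increase to $\intr K$, so the bracket eventually lies in $Q$ for all these $h$. Now let $\delta$ tend to $0$ sufficiently slowly.

\textbf{Part (c):} The upper bound follows from (b). A minimizer for $v_{\epsilon}(\U)$ is then within $\omega_{\epsilon}$ of $\bar{x}$ for small $\epsilon$, and (a) gives the lower bound.
\end{proof}

\begin{defn}
(First order price and bias) Let $G(y):=P(y+Mg\in K)$. The \emph{first order price of robustness} and the \emph{bias} are
\[
p=p_{\alpha}:=\inf\{\psi(y)\mid G(y)\geq1-\alpha\},\qquad w:=\E\,\psi(-Mg).
\]
\end{defn}

The number $p$ is the infimum of $\tilde{v}(\U)$ over compact sets with $\mu(\U)\geq1-\alpha$. Indeed, $y+M\U\subset K$ implies $G(y)\geq\mu(\U)$. Conversely, if $G(y)\geq1-\alpha$ and $s>1$, then $G(sy)>1-\alpha$ by Lemma \ref{lem:dilate}, and we may take $\U=\{u\in R\ball\mid sy+Mu\in K\}$ with $R$ large. The same lemma shows that $G(y)>1/2$ implies $y\in K$, so $p\geq0$, and that
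\begin{equation}
p_{\alpha'}/z_{\alpha'}\leq p_{\alpha''}/z_{\alpha''}\qquad(0<\alpha'\leq\alpha''<1/2).\label{eq:levels}
\end{equation}
The number $w$ is the mean of the first order error in $v(\hat{\theta})$. It vanishes if $\Lambda$ is a singleton.

\begin{rem}
\label{rem:fixed}(Fixed uncertainty sets) The usual robust counterpart guards against $\hat{\theta}+\epsilon B\U$ for a fixed compact $\U$ with $\mu(\U)\geq1-\alpha$. It is safe, and its cost is at least $p$. Indeed, its scaled loss at $h=0$ tends to $\tilde{v}(\U+g)$. This is a finite convex function of $g$, so its median is at least its value $\tilde{v}(\U)$ at $g=0$.
\end{rem}

\begin{defn}
(Size of a constraint) If $Q_{i}$ is a cone of real positive semidefinite matrices, let $d_{i}$ be the corank of the matrix $\bar{q}_{i}$. Otherwise let $d_{i}=\dim K_{i}^{*}$. Put $d:=\max\{1,d_{1},\dots,d_{m}\}$.
\end{defn}

We regard each $K_{i}^{*}$ as a subset of $\R^{k}$. For $y\in\intr K$, define the compact convex sets
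\[
\D_{i}(y):=\{a\in K_{i}^{*}\mid\ip{a}{y}\leq1\},\qquad\D(y):=\{a\in K^{*}\mid\ip{a}{y}\leq1\}=\conv\bigcup_{i}\D_{i}(y).
\]

\begin{lem}
\label{lem:net}(Nets of normal vectors) Let $y\in\intr K$ and $0<\beta<1$. For each $i$ there are sets $\mathcal{N}_{i}\subset\mathcal{E}_{i}$ with $\conv\mathcal{E}_{i}=\D_{i}(y)$ and $|\mathcal{N}_{i}|\leq(6/\beta)^{d}$, such that every $a\in\mathcal{E}_{i}$ has an $a'\in\mathcal{N}_{i}$ with
\[
|\ip{a-a'}{u}|\leq\beta\max_{a''\in\D_{i}(y)}|\ip{a''}{u}|\qquad\mbox{for all }u\in\R^{k}.
\]
\end{lem}

\begin{proof}
We need a $\beta$-net of $\mathcal{E}_{i}$ for the norm on the span of $K_{i}^{*}$ whose unit ball is $\conv(\D_{i}(y)\cup-\D_{i}(y))$. If $d_{i}=\dim K_{i}^{*}$, take $\mathcal{E}_{i}=\D_{i}(y)$. Comparing volumes gives a net with at most $(1+2/\beta)^{d}$ points.

In the semidefinite case, $K_{i}^{*}=\{VSV^{T}\mid S\succeq0\}$, where the $d_{i}$ columns of $V$ form a basis of the kernel of $\bar{q}_{i}$. Choose $V$ with $V^{T}y_{i}V=I$. The norm is then the trace norm of $S$. Let $\mathcal{E}_{i}$ correspond to $S=0$ and $S=uu^{T}$ with $|u|=1$. The trace norm of $uu^{T}-u'u'^{T}$ is at most $2|u-u'|$, so $1+(1+4/\beta)^{d}$ points suffice.
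\end{proof}

\section{\label{sec:main}Main result: The price that every safe rule pays}

We first prove two lower bounds for a tangential version of safe rules. One is effective when the bias is small compared with $p$, and the other when it is not. They use only the cones $K_{i}$, the matrix $M$ and the compact convex set $\Lambda\subset K^{*}$.

\begin{defn}
(Margin rules) Let $Z$ have law $N(h,I)$ under $P_{h}$. A \emph{margin rule} consists of an event $E$ and a bounded vector $Y\in\R^{k}$, both determined by $Z$ and an independent seed, such that
\begin{equation}
P_{h}(E,\ Y+Mh\notin K)\leq\alpha\qquad\mbox{for all }h\in\R^{N}.\label{eq:margin}
\end{equation}
For $t\geq0$, let $\Omega_{h}(t)$ be the event $E\cap\{Y+Mh\in K,\ \psi(Y)\leq\psi(-Mh)+t\}$.
\end{defn}

\begin{lem}
\label{lem:small}(Small bias) There is an absolute constant $c_{1}\in(0,1)$ such that if a margin rule has $\int P_{h}(\Omega_{h}(t))\,d\mu(h)\geq0.499-\alpha$, then $t\geq c_{1}p-400w$.
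\end{lem}

\begin{proof}
Draw $h$ from $\mu$. Then $h=Z/2+g'/\sqrt{2}$, where $g'\sim\mu$ is independent of $Z$ and the seed. Put $\tilde{Y}=\sqrt{2}(Y+MZ/2)$. Given $Z$ and the seed, the probability that $Y+Mh\notin K$ is $\pi:=1-G(\tilde{Y})$. By \eqref{eq:margin}, $\E[\pi1_{E}]\leq\alpha$, so
\[
P(E,\ \pi>3\alpha,\ Y+Mh\in K)\leq(1-3\alpha)P(E,\ \pi>3\alpha)\leq\tfrac{1}{3}-\alpha.
\]
With probability greater than $0.165$, both $\Omega_{h}(t)$ and $\pi\leq3\alpha$ therefore hold. In that case
\begin{equation}
p_{3\alpha}/\sqrt{2}\leq\psi(Y+MZ/2)\leq t+\psi(-Mh)+\psi(MZ/2).\label{eq:small}
\end{equation}

Fix $\lambda\in\Lambda$, and put $\psi_{0}=\psi-\ip{\lambda}{\cdot}\geq0$ and $\tau=|M^{T}\lambda|$. The last two terms in \eqref{eq:small} add up to
\[
-\ip{\lambda}{Mg'}/\sqrt{2}+\big[\psi_{0}(-Mh)+\psi_{0}(MZ/2)\big].
\]
The first term exceeds $\tau/\sqrt{2}$ with probability at most $1-\Phi(1)<0.159$. The bracket is nonnegative with mean at most $2w$, so it exceeds $400w$ with probability at most $0.005$. Hence $t\geq(p_{3\alpha}-\tau)/\sqrt{2}-400w$.

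If $G(y)\geq1-\alpha$, then $\ip{\lambda}{y+Mg}\geq0$ with probability at least $1-\alpha$, so $\psi(y)\geq z_{\alpha}\tau$. Thus $\tau\leq p/z_{\alpha}$, and \eqref{eq:levels} gives
\[
t\geq\frac{z_{3\alpha}-1}{\sqrt{2}\,z_{\alpha}}\,p-400w.
\]
The coefficient of $p$ is continuous and positive on $(0,1/20]$, because $z_{0.15}>1.03$. It tends to $1/\sqrt{2}$ as $\alpha\to0$, and so has a positive infimum.
\end{proof}

\begin{lem}
\label{lem:large}(Large bias) Let $0<\eta\leq1$ and $\bar{p},t>0$. Suppose that
\begin{enumerate}
\item some $y\in\intr K$ has $G(y)\geq1-\alpha$ and $\psi(y)\leq\bar{p}$;
\item $w\geq\eta\bar{p}$;
\item some margin rule has $P_{0}(E)\geq0.4$, with $Y\in K$ and $\psi(Y)\leq t$ on $E$.
\end{enumerate}
Then $t\geq c(\eta)\,\bar{p}/\kappa(d+\log m)$, where $c(\eta)>0$ depends only on $\eta$.
\end{lem}

\begin{proof}
Put
\[
\beta=(\eta/36)^{2},\quad r=\lceil20/\beta\rceil,\quad H=\log m+d\log(6/\beta),\quad s=\big\lceil\sqrt{2H/\ell}\,\big\rceil.
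\]

\textbf{Step 1: Reducing the error probabilities.}

Take fresh independent $g_{1},\dots,g_{r}\sim\mu$ with average $\bar{g}$. Under $P_{h}$, the vectors $Z/\sqrt{r}+g_{l}-\bar{g}$ are independent with law $N(h/\sqrt{r},I)$. Apply the margin rule to each, with independent seeds, to obtain $(E_{l},Y_{l})$. Let $E'$ be the event that at least $r/4$ of the $E_{l}$ occur, and let $Y'=\sqrt{r}\sum_{l}1_{E_{l}}Y_{l}$. Then
\[
Y'\in K,\qquad\psi(Y')\leq r^{3/2}t,\qquad P_{0}(E')\geq1-12/r\geq1-\beta,
\]
the last by Chebyshev's inequality. If $E_{l}$ occurs and $Y_{l}+Mh/\sqrt{r}\in K$ for even one $l$, then $Y'+Mh\in K$. A failure on $E'$ thus needs at least $r/4$ failures in $r$ independent trials, each of probability at most $\alpha$. Chernoff's bound gives
\begin{equation}
P_{h}(E',\ Y'+Mh\notin K)\leq(4e\alpha)^{r/4}\leq\alpha^{r/20}\leq e^{-\ell/\beta}\qquad\mbox{for all }h,\label{eq:amplified}
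\end{equation}
where we used $4e\alpha\leq\alpha^{1/5}$ for $\alpha\leq1/20$.

\textbf{Step 2: Sampling one normal vector.}

Define the seminorm $\|u\|=\max_{a\in\D(y)}|\ip{a}{Mu}|$. If $y\pm Mu\in K$, then $\|u\|\leq1$, so $P(\|g\|\leq1)\geq1-2\alpha>\Phi(1)$. Lemma \ref{lem:dilate} gives $P(\|g\|>x)\leq1-\Phi(x)$ for $x\geq1$, and hence $\E\|g\|^{2}\leq4$.

Write $g=(2s)^{-1/2}\sum_{j\leq2s}Z_{j}$ as in Lemma \ref{lem:hide}. Choose a Borel map $g\mapsto\lambda(g)\in\Lambda$ with finitely many values such that $\E\ip{\lambda(g)}{-Mg}\geq w/2$. By (1), $\lambda(g)/\bar{p}\in\D(y)$. Using $g$ and fresh randomness, we can therefore draw a vector $a\in\bigcup_{i}\mathcal{E}_{i}$ with finitely many values such that
\[
\E[a\mid Z_{1},\dots,Z_{2s}]=\lambda(g)/\bar{p}.
\]
Let $J$ be the net point assigned to $a$ by Lemma \ref{lem:net}. It takes at most $e^{H}$ values, and $|\ip{a-J}{Mu}|\leq\beta\|u\|$ for all $u$. By (2),
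\[
\E\ip{J}{-Mg}\geq\eta/2-2\beta.
\]

\textbf{Step 3: Hiding a signal aligned with this vector.}

Let $h$ and $Z_{j}$ be given by Lemma \ref{lem:hide}. Parts (b) and (c) of that lemma yield $\E\|h\|^{2}\leq4/s$ and
\[
\E\ip{a}{-Mh}\geq\E\ip{J}{-Mh}-\frac{2\beta}{\sqrt{s}}\geq\frac{\eta/2-5\beta}{\sqrt{2s}}.
\]
Run the rule $(E',Y')$ on $Z_{j}$ with a fresh seed. Since $Z_{j}\sim\mu$, we have $P(E')\geq1-\beta$. Combining Lemma \ref{lem:hide}(a) with \eqref{eq:kl} and \eqref{eq:amplified},
\[
P(E',\ Y'+Mh\notin K)\leq\frac{H/s^{2}+\log2}{\ell/\beta}\leq\beta.
\]
So the event $F=\{Y'+Mh\in K\}$ has probability at least $1-2\beta$. As $a\in K^{*}$, we have $\ip{a}{Y'}\geq0$ always, and $\ip{a}{Y'}\geq\ip{a}{-Mh}$ on $F$. The Cauchy--Schwarz inequality now gives
\begin{align*}
\frac{r^{3/2}t}{\bar{p}}&\geq\frac{\E\ip{\lambda(g)}{Y'}}{\bar{p}}=\E\ip{a}{Y'}\geq\E\ip{a}{-Mh}-\E\big[1_{F^{c}}\|h\|\big]\\
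&\geq\frac{\eta/2-5\beta-4\sqrt{\beta}}{\sqrt{2s}}\geq\frac{\eta}{4\sqrt{2s}}.
\end{align*}
Finally, $\sqrt{s}$ is at most $\kappa(d+\log m)$ times a constant that depends only on $\eta$.
\end{proof}

We now state the main result. Its upper bound splits the measurement in two by adding noise, as in \cite{LDWR25}. Shaping an uncertainty set around a solution computed from one part of the data is an idea of Hong, Huang and Lam \cite{HHL21}.

\begin{thm}
\label{thm:main}(Fourth root law) Consider problem \eqref{eq:cp} with the observation \eqref{eq:obs}, and let $0<\alpha\leq1/20$.
\begin{enumerate}
\item[(a)] There is a safe rule with $\cost(\theta)\leq5p$ at every regular $\theta$.
\item[(b)] There is an absolute constant $c_{0}>0$ such that every safe rule satisfies
\[
\cost(\theta)\geq c_{0}\,p\,\Big(1+\frac{d+\log m}{\log(1/\alpha)}\Big)^{-1/4}
\]
at every regular $\theta$.
\item[(c)] In \textup{(b)}, $d+\log m$ can be replaced by $d$ if the errors in the data of the $m$ constraints are independent. It can be replaced by $0$ if the Lagrange multiplier is unique.
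\end{enumerate}
\end{thm}

\begin{proof}
Steps 1 and 2 prove (a), and Steps 3 and 4 prove (b) and (c).

\textbf{Step 1: A safe rule.}

Fix $R$ with $\mu(R\ball)\geq1-\alpha/2$. Draw $g'\sim\mu$, and put $\hat{\theta}_{1}=\hat{\theta}+\epsilon Bg'$ and $\hat{\theta}_{2}=\hat{\theta}-\epsilon Bg'$. These differ from the true data by $\sqrt{2}\epsilon Bg_{1}$ and $\sqrt{2}\epsilon Bg_{2}$, where $g_{1},g_{2}\sim\mu$ are independent. For $x\in X$, let
\[
\U(x):=\{u\in R\ball\mid L_{x}(\hat{\theta}_{1}+2\sqrt{2}\epsilon Bu)\in Q\}.
\]
Let $x_{1}$ minimize $f$ over $\{x\in X\mid\mu(\U(x))\geq1-\alpha\}$. Return a solution $\hat{x}_{\epsilon}$ of the robust counterpart
\begin{equation}
\min\{f(x)\mid x\in X,\ L_{x}(\hat{\theta}_{2}+\sqrt{2}\epsilon Bu)\in Q\mbox{ for all }u\in\U(x_{1})\}.\label{eq:rc}
\end{equation}
Abstain if either problem is infeasible. Both feasible sets are compact and depend measurably on the data, so the minimizers can be chosen measurably. Given $g_{1}$ for which $x_{1}$ exists, we have $-g_{2}\in\U(x_{1})$ with probability at least $1-\alpha$. The true data then occur in \eqref{eq:rc}, so the rule is safe.

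\textbf{Step 2: The cost of this rule.}

Let the true data be $\theta+\epsilon Bh$ with $\theta$ regular, and fix $g_{1}$ and $g_{2}$. Take $y$ with $G(y)\geq1-\alpha/2$. Apply Lemma \ref{lem:first}(b) to the vector $2\sqrt{2}y-M(h+\sqrt{2}g_{1})$, with a large enough radius. It gives a point $x$ for which $\U(x)$ contains $\{u\in R\ball\mid y+Mu\in K\}$, a set of measure at least $1-\alpha$. By sublinearity of $\psi$,
\[
f(x_{1})\leq\bar{v}+\epsilon\big[\psi(-Mh)+\sqrt{2}\psi(-Mg_{1})+2\sqrt{2}\psi(y)\big]+o(\epsilon).
\]
Next, let $x_{3}$ solve \eqref{eq:cp} for the data
\[
\theta_{3}:=2\hat{\theta}_{2}-\hat{\theta}_{1}=\theta+\epsilon B(h+\sqrt{10}g_{3}),\qquad g_{3}:=(2g_{2}-g_{1})/\sqrt{5}.
\]
By Lemma \ref{lem:first}(c), $f(x_{3})\leq\bar{v}+\epsilon[\psi(-Mh)+\sqrt{10}\psi(-Mg_{3})]+o(\epsilon)$. Both $x_{1}$ and $x_{3}$ are eventually within $\omega_{\epsilon}$ of $\bar{x}$.

For $u\in\U(x_{1})$, put $\theta_{u}=\hat{\theta}_{1}+2\sqrt{2}\epsilon Bu$. The corresponding data in \eqref{eq:rc} are $(\theta_{u}+\theta_{3})/2$, and
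\[
L_{(x_{1}+x_{3})/2}\frac{\theta_{u}+\theta_{3}}{2}=\frac{L_{x_{1}}\theta_{u}+L_{x_{3}}\theta_{3}}{2}-\frac{(L_{x_{1}}-L_{x_{3}})(\theta_{u}-\theta_{3})}{4}.
\]
The first term lies in $Q$, and the second is $o(\epsilon)$ uniformly in $u$. Moving $(x_{1}+x_{3})/2$ a fraction $o(\epsilon)$ of the way to the Slater point $x^{\circ}$ therefore makes it feasible for \eqref{eq:rc}. Hence
\[
\limsup_{\epsilon\searrow0}\frac{f(\hat{x}_{\epsilon})-v(\theta+\epsilon Bh)}{\epsilon}\leq\frac{\sqrt{2}\psi(-Mg_{1})+2\sqrt{2}\psi(y)+\sqrt{10}\psi(-Mg_{3})}{2}.
\]
With probability at least $1-\alpha$, both $y+Mg_{1}$ and $y+Mg_{3}$ lie in $K$, and the right side is then at most $3.71\,\psi(y)$. So $\cost(\theta)\leq3.71\,p_{\alpha/2}$. The bound $1-\Phi(z+x)\leq e^{-zx}(1-\Phi(z))$ for $z,x\geq0$ gives $z_{\alpha/2}\leq z_{\alpha}+(\log2)/z_{\alpha}\leq1.3z_{\alpha}$. Now \eqref{eq:levels} gives (a).

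\textbf{Step 3: From a safe rule to a margin rule.}

Take any safe rule. Its cost is nonnegative, since its loss is nonnegative with probability at least $1-\alpha$. We may assume that $p>0$ and that the cost is finite. Fix $t>t'>\cost(\theta)$.

When the true data are $\theta+\epsilon Bh$, the observation is $\theta+\epsilon BZ$ with $Z\sim N(h,I)$. Let $E$ be the event that the rule returns a point, $|\hat{x}_{\epsilon}-\bar{x}|\leq\omega_{\epsilon}$, and $|Z|\leq\frac{1}{2}\omega_{\epsilon}^{-1/2}$. Put $Y=y_{\epsilon}(\hat{x}_{\epsilon})$ on $E$, and $Y=0$ elsewhere. For $|h|\leq\omega_{\epsilon}^{-1/2}$, safety and Lemma \ref{lem:first}(a) give \eqref{eq:margin}. For all other $h$, we have $P_{h}(E)\leq P(|g|\geq\frac{1}{2}\omega_{\epsilon}^{-1/2})\leq\alpha$ once $\epsilon$ is small. Thus $(E,Y)$ is a margin rule.

Fix $h$. For small $\epsilon$, with probability at least $1/2-\alpha$ the rule returns a point that is feasible for $h$ and has
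\[
f(\hat{x}_{\epsilon})\leq v(\theta+\epsilon Bh)+\epsilon t'=\bar{v}+\epsilon(\psi(-Mh)+t')+o(\epsilon).
\]
Such a point is within $\omega_{\epsilon}$ of $\bar{x}$. By Lemma \ref{lem:first}(a), $\liminf_{\epsilon\searrow0}P_{h}(\Omega_{h}(t))\geq1/2-\alpha$. By Fatou's lemma, we can fix an $\epsilon$ for which
\[
\int P_{h}(\Omega_{h}(t))\,d\mu(h)\geq0.499-\alpha\qquad\mbox{and}\qquad P_{0}(\Omega_{0}(t))\geq0.4.
\]

\textbf{Step 4: The two cases.}

If $w\leq c_{1}p/800$, then Lemma \ref{lem:small} gives $t\geq c_{1}p/2$. This includes the case of a unique multiplier, where $w=0$.

Otherwise, choose $y$ with $G(y)\geq1-\alpha$ and $\psi(y)<2p$. After adding a small multiple of $y^{\circ}$, we may assume $y\in\intr K$. Lemma \ref{lem:large} applies with $\bar{p}=2p$, $\eta=c_{1}/1600$ and the margin rule $(\Omega_{0}(t),Y)$. It gives $t\geq2c(\eta)p/\kappa(d+\log m)$. For independent errors, use Proposition \ref{pro:indep} in place of Lemma \ref{lem:large}. Letting $t$ decrease to $\cost(\theta)$ proves (b) and (c).
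\end{proof}

We have not optimized $c_{0}$, and the value given by the proof is very small.

\section{\label{sec:indep}Independent errors}

Let $M_{i}$ be the block of rows of $M$ that belongs to the $i$th constraint. If different constraints have independent errors, then $M_{i}M_{j}^{T}=0$ for $i\neq j$. We show that all but $e^{O(d)}$ constraints can then be discarded. Step 1 uses a sparse prior of the kind familiar in signal detection \cite{IS03}.

\begin{prop}
\label{pro:indep}(Removing the number of constraints) Assume the hypotheses of Lemma \ref{lem:large}, and that $M_{i}M_{j}^{T}=0$ for $i\neq j$. Then $t\geq c'(\eta)\,\bar{p}/\kappa(d)$, where $c'(\eta)>0$ depends only on $\eta$.
\end{prop}

\begin{proof}
Let $\bar{y}=\E_{0}[Y\mid E]+\delta y^{\circ}\in\intr K$, with $\delta>0$ so small that $\psi(\bar{y})\leq2t$. Put
\[
\|u\|_{i}:=\max_{a\in\D_{i}(\bar{y})}|\ip{a}{Mu}|,\qquad\rho_{i}^{-1}:=\max_{a\in\D_{i}(\bar{y})}|M^{T}a|.
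\]
If $\rho_{i}=\infty$ then $\|\cdot\|_{i}=0$, and we omit such indices from the sums below.

\textbf{Step 1: Few of the $\rho_{i}$ are small.}

Let $a_{i}$ attain the second maximum. The vectors $e_{i}=-\rho_{i}M^{T}a_{i}$ are orthonormal. The variable $U_{i}=\rho_{i}\ip{a_{i}}{Y}$ is nonnegative on $E$, and $\E_{0}[U_{i}\mid E]\leq\rho_{i}$. Also, $Y+Mh\in K$ implies $U_{i}\geq\ip{e_{i}}{h}$. Put $r_{i}=4\rho_{i}$ and
\[
F_{i}:=E\cap\{U_{i}<r_{i},\ \ip{e_{i}}{Z}\geq-2\}.
\]
Markov's inequality gives $P_{0}(F_{i})\geq0.3-\Phi(-2)\geq1/4$.

We claim that $\Sigma:=\sum_{i}\exp(-2r_{i}^{2}-4r_{i})<100$. Suppose not, and set
\[
\nu_{i}=\Sigma^{-1}\exp(-\tfrac{3}{2}r_{i}^{2}-2r_{i}),\qquad o_{i}=\Sigma^{-1}\exp(-2r_{i}^{2}-4r_{i}).
\]
Then $\sum_{i}o_{i}=1$ and $\sum_{i}\nu_{i}^{2}e^{r_{i}^{2}}=1/\Sigma\leq0.01$, so $\nu_{i}\leq0.1$. Draw $h=\sum_{i}\sigma_{i}r_{i}e_{i}$, where the $\sigma_{i}\in\{0,1\}$ are independent with means $\nu_{i}$. The $\chi^{2}$ divergence of the resulting law of $Z$ from $\mu$ is
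\[
\prod_{i}\big(1+\nu_{i}^{2}(e^{r_{i}^{2}}-1)\big)-1\leq e^{0.01}-1,
\]
so their total variation distance is at most $0.06$. The variable $T=\sum_{i}o_{i}1_{F_{i}}\in[0,1]$ thus has mean at least $0.19$.

Given $Z$ and the seed, the $\sigma_{i}$ are independent. The odds of $\sigma_{i}=1$ are
\[
\frac{\nu_{i}}{1-\nu_{i}}\exp\big(r_{i}\ip{e_{i}}{Z}-r_{i}^{2}/2\big),
\]
which is at least $o_{i}$ on $F_{i}$. If $F_{i}$ occurs and $\sigma_{i}=1$ for some $i$, then $E$ occurs and $Y+Mh\notin K$. The conditional probability of this is at least
\[
1-\prod_{i}(1+o_{i}1_{F_{i}})^{-1}\geq\frac{T}{1+T}\geq\frac{T}{2}.
\]
By \eqref{eq:margin}, $\alpha\geq0.095$, a contradiction. This proves the claim. Since $2r_{i}^{2}+4r_{i}\leq40\rho_{i}^{2}+8$, we obtain
\begin{equation}
\sum_{i}e^{-40\rho_{i}^{2}}\leq100e^{8}.\label{eq:few}
\end{equation}
In particular, the set $S=\{i\mid\rho_{i}^{2}\leq d\}$ has at most $e^{53d}$ elements.

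\textbf{Step 2: The other constraints carry little bias.}

Let $i\notin S$, so that $\rho_{i}^{2}>d\geq1$. Lemma \ref{lem:net} with $\beta=1/2$ gives $\|u\|_{i}\leq2\max_{a\in\mathcal{N}_{i}}|\ip{a}{Mu}|$. For $x>0$ with $x^{2}/8\geq44$,
\[
P(\|g\|_{i}>x)\leq2\cdot12^{d}e^{-x^{2}\rho_{i}^{2}/8}\leq e^{-40\rho_{i}^{2}}e^{44-x^{2}/8}.
\]
By \eqref{eq:few}, $\E\max_{i\notin S}\|g\|_{i}\leq C_{1}$ for an absolute constant $C_{1}$.

Use the subscript $S$ for the system obtained by projecting $K$, $M$ and $\Lambda$ onto the blocks in $S$. For $\lambda\in\Lambda$ we have $\ip{\lambda_{i}}{-M_{i}g}\leq\ip{\lambda_{i}}{\bar{y}_{i}}\|g\|_{i}$. Hence
\[
w\leq w_{S}+C_{1}\psi(\bar{y})\leq w_{S}+2C_{1}t.
\]
If $2C_{1}t\geq\eta\bar{p}/2$, we are done. Otherwise $w_{S}\geq\eta\bar{p}/2$, and in particular $S$ is nonempty. Since $\psi_{S}(u_{S})\leq\psi(u)$ for $u\in K$, the vector $y_{S}$ and the rule $(E,Y_{S})$ satisfy the hypotheses of Lemma \ref{lem:large} for the projected system, with $\eta/2$ in place of $\eta$. That lemma gives $t\geq c(\eta/2)\bar{p}/\kappa(54d)$, and $\kappa(54d)\leq3\kappa(d)$.
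\end{proof}

\section{\label{sec:sharp}Sharpness of the fourth root}

Let $N\geq\ell$ be an integer, and put $\delta=(\ell/N)^{1/4}$. In this section, $C$ denotes absolute constants.

\begin{example}
\label{exa:three}(Three degenerate programs) We minimize $x\in[-1,1]$. Only the constant terms are measured with error, and they vanish at $\theta$. For the data $\theta+Bu$, $u\in\R^{N}$, the constraints are one of the following.
\begin{enumerate}
\item[(a)] The second order cone constraint $x\geq|u|$. Here $m=1$ and $d=N+1$.
\item[(b)] The matrix inequality $xI-\left(\begin{smallmatrix}0&u^{T}\\u&0\end{smallmatrix}\right)\succeq0$. Again $m=1$ and $d=N+1$.
\item[(c)] The linear inequalities $x\geq\ip{a}{u}$ for $a$ in a $\delta$-net $\mathcal{A}$ of the unit sphere. Here $d=1$, and we can take $m\leq(3/\delta)^{N}$.
\end{enumerate}
In each case $\theta$ is regular, with $\bar{x}=0$.
\end{example}

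The rule below rests on the classical fact that the length of a Gaussian mean in $\R^{N}$ can be estimated to within order $N^{1/4}$; see \cite{Li89,IS03}.

\begin{prop}
\label{pro:sharp}(Beating every uncertainty set) In each case of Example \ref{exa:three}, $p>0$ and some safe rule has $\cost(\theta)\leq C\delta p$.
\end{prop}

\begin{proof}
In cases (a) and (b), let $\mathcal{A}$ be the whole sphere. Put $\phi(u)=\max_{a\in\mathcal{A}}\ip{a}{u}$. In all cases, feasibility for $h$ means $x\geq\epsilon\phi(h)$, so $\psi(-Mh)=\phi(h)$. Moreover
\[
(1-\delta^{2}/2)|u|\leq\phi(u)\leq|u|.
\]
Since $y+Mg\in K$ implies $\psi(y)\geq\phi(g)$, we have $p\geq\frac{1}{2}\med|g|\geq\sqrt{N}/C$. It suffices to find a safe rule of cost at most $C\rho$, where $\rho:=\delta\sqrt{N}=(N\ell)^{1/4}\geq\sqrt{\ell}$.

Let $Z=h+g$ and $\ell'=\log(2/\alpha)$. Direct integration gives
\[
\log\E\exp\big(-s(|Z|^{2}-N-|h|^{2})\big)\leq s^{2}(N+2|h|^{2})\qquad(s\geq0).
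\]
By Chernoff's bound, $|Z|^{2}-N\geq|h|^{2}-2\sqrt{N\ell'}-2\sqrt{2\ell'}\,|h|$ with probability at least $1-\alpha/2$. In that case
\[
\phi(h)\leq|h|\leq U_{1}:=\sqrt{2\ell'}+\big(|Z|^{2}-N+2\sqrt{N\ell'}+2\ell'\big)_{+}^{1/2}.
\]
Also $\phi(Z)\geq\phi(h)+\ip{a}{g}$ for a vector $a$ attaining $\phi(h)$. So $\phi(h)\leq U_{2}:=\phi(Z)+\sqrt{2\ell'}$ with probability at least $1-\alpha/2$.

If the observation has the form $\theta+\epsilon BZ$, return $\epsilon\max\{0,\min\{U_{1},U_{2}\}\}$, abstaining if this exceeds $1$. Otherwise use the rule of Theorem \ref{thm:main}(a). The true data determine which branch is taken, so the rule is safe.

Suppose $|h|\leq\sqrt{N}/\delta$. Then $|h|-\phi(h)\leq\rho/2$. The variance of $|Z|^{2}$ is $2N+4|h|^{2}$, so $|Z|^{2}-N\leq(|h|+2)^{2}+3\sqrt{N}$ with probability at least $3/4$. On this event, $U_{1}\leq\phi(h)+C\rho$.

Suppose $|h|>\sqrt{N}/\delta$. A vector $a$ attaining $\phi(Z)$ is within $\delta$ of $Z/|Z|$, which is within $2|g|/|h|$ of $h/|h|$. With probability greater than $1/2$, both $|g|\leq2\sqrt{N}$ and $\ip{h/|h|}{g}\leq1$ hold. Then
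\[
\phi(Z)-\phi(h)\leq\ip{a}{g}\leq1+5\delta|g|\leq1+10\rho,
\]
and so $U_{2}\leq\phi(h)+C\rho$.
\end{proof}

In cases (a) and (b), $\kappa(d)\leq3^{1/4}/\delta$, so Theorem \ref{thm:main}(b) is sharp up to an absolute constant, jointly in $d$ and $\alpha$. By Remark \ref{rem:fixed}, the rule above improves on every fixed uncertainty set of probability $1-\alpha$ by at least this order.

In case (c), fix $\alpha$ and let $m$ be large. Take $N$ of order $\log m/\log\log m$, repeating constraints if necessary. The largest factor by which a safe rule can improve on $p$, over regular linear programs with $m$ uncertain constraints, then lies between constant multiples of
\[
\Big(\frac{\log m}{\log\log m}\Big)^{1/4}\qquad\mbox{and}\qquad(\log m)^{1/4}.
\]
We have not closed this remaining gap.

\end{document}
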